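# PRECONDITIONED TIKHONOV DYNAMICS WITHOUT EQUILIBRIA AND THE PRIMAL-DUAL ALGORITHM ON INFEASIBLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the system $C\dot u+Mu+\varepsilon(t)u=0$ and its implicit discretization compute when the maximally monotone operator $M$ need not have a zero. The preconditioner $C$ is self-adjoint and positive definite, and in continuous time $M$ is Lipschitz on bounded sets. If $\varepsilon$ decreases to zero and the slope of $1/\varepsilon$ has a finite limit $\kappa$, the residual converges strongly to the least element of $\overline{\operatorname{ran}M}$ for the metric $(I+\kappa C)^{-1}$. When this element lies in $\operatorname{ran}M$, the rate is $\mathscr O(1/k)$ for $\varepsilon_k=d/(k+k_0)$ with $d>\|C\|$. The least residual for the original norm, when attained, can be approached at the rate $\mathscr O(k^{-1/2})$, and on a planar example no choice of $(\varepsilon_k)$ does better. We then apply the regularized Chambolle–Pock algorithm, with $\varepsilon_k=d/(k+k_0)$ as above, to infeasible linearly constrained problems whose least-violation problem has a saddle point. Values and constraints converge at the rate $\mathscr O(1/k)$. For objectives that are Lipschitz on bounded sets, a flatness condition on the domain ensures strong convergence to the minimum norm least-violation solution. Without flatness this fails. On a second-order cone program in $\mathbb R^3$ the primal iterates converge to another solution, which depends on $d$, and on a second cone they do not converge.

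**Keywords.** Infeasible convex problem; Least constraint violation; Preconditioning; Primal-dual algorithm; Vanishing Tikhonov regularization.

## 1. Introduction

We consider the convex problem

$$\min_{x\in\mathscr X} f(x)+g(Ax),\tag{$\mathscr P$}$$

where

$$\begin{cases}\mathscr X,\ \mathscr Y\text{ are real Hilbert spaces and }A:\mathscr X\to\mathscr Y\text{ is bounded and linear},\\ f\text{ and }g\text{ are proper, convex and lower semicontinuous.}\end{cases}\tag{$\mathbf H_0$}$$

We do not assume that $(\mathscr P)$ has a feasible point. For $\tau>0$ with $\tau\|A\|<1$, set

$$M(x,\lambda)=\tau\big(\partial f(x)+A^*\lambda,\ \partial g^*(\lambda)-Ax\big),\qquad C=\begin{pmatrix}I&-\tau A^*\\-\tau A&I\end{pmatrix}.\tag{1.1}$$

The operator $M$ is maximally monotone, and its zeros are the saddle points of the Lagrangian.

For a general maximally monotone $M$ and a positive definite $C$, Battahi, Chbani and Riahi [1] studied the system

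$$C\dot u(t)+Mu(t)+\varepsilon(t)u(t)=0\tag{$S_0$}$$

and the algorithm

$$C(u_k-u_{k-1})+\xi_k+\varepsilon_ku_k=0,\qquad \xi_k\in Mu_k.\tag{$S_k$}$$

With the data (1.1) and $\sigma_k=1/(1+\varepsilon_k)$, the latter is a regularized form of the Chambolle–Pock method [2]:

$$\begin{cases}x_k=\operatorname{prox}_{\tau\sigma_kf}\big(\sigma_k(x_{k-1}-\tau A^*\lambda_{k-1})\big),\\ \lambda_k=\operatorname{prox}_{\tau\sigma_kg^*}\big(\sigma_k(\lambda_{k-1}+\tau A(2x_k-x_{k-1}))\big).\end{cases}\tag{1.2}$$

Extending [3, 4], they obtained strong convergence to the minimum norm zero, with residual rates up to $\mathscr O(1/k)$. These results assume that a zero exists, as does the recent unified treatment of anchoring in [5].

Two geometries coexist in $(S_0)$: the velocity is weighted by $C$, and the Tikhonov term by the identity. When $M$ has a zero, the limit depends neither on $C$ nor on the speed of $\varepsilon$. We ask: *which geometry prevails when $M$ has no zero, and what is left of the minimum norm selection?*

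Each geometry taken alone has a classical answer. Let $R=\overline{\operatorname{ran}M}$. If $\varepsilon_k\equiv0$, the results of Pazy [6] and of Bruck and Reich [7], applied in the metric of $C$, show that $\xi_k$ tends to the minimizer of $\langle C^{-1}v,v\rangle$ on $R$. Along the curve of zeros of $M+\varepsilon I$, the residual tends instead to the minimizer $v_0$ of $\|v\|$ on $R$; see [8].

The closest quantitative work is that of Park and Ryu [9] on Halpern's iteration without fixed points, where only one metric is present. When the least displacement is attained, they obtain the rate $\mathscr O(1/k)$ for the normalized iterates, and this rate up to a logarithm for the residual. The unregularized Chambolle–Pock method on infeasible linear, quadratic and conic programs is analysed in [10, 11]. Least-violation solutions have been studied for the Douglas–Rachford method [12] and for the augmented Lagrangian method [13, 14].

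Our answer involves the number

$$\kappa=\lim_{t\to\infty}\frac{-\dot\varepsilon(t)}{\varepsilon(t)^2},\qquad\text{or}\qquad \kappa=\lim_{k\to\infty}\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big).$$

The condition $\kappa=0$ appears in [3, Proposition 5], and [1, 4] show that solvable problems do not need it. Without zeros, $\kappa$ determines the limit. In Theorems 3.1 and 4.1 we prove that, for $\varepsilon$ decreasing to zero and $\kappa$ finite, the residual converges to

$$v_\kappa=\operatorname*{argmin}_{v\in R}\ \big\langle(I+\kappa C)^{-1}v,v\big\rangle.\tag{1.3}$$

If $v_\kappa\in\operatorname{ran}M$ and $\varepsilon_k=d/(k+k_0)$ with $d>\|C\|$, the rate is $\mathscr O(1/k)$, with no logarithm. Under the same assumptions, Theorem 4.2 compares the iterates with the Tikhonov curve of a *shifted* operator. Theorem 4.3 shows that the direction of divergence of (1.2) does not depend on $\kappa$ or $\tau$. Theorem 4.4 treats infeasible linear constraints, assuming that the least-violation problem has a saddle point. Section 5 contains the lower bound and the two counterexamples.

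The velocity term in our energy comes from [1, 4], and comparison with a ray is a standard device in the setting of [6, 9]. The rescaling in Section 4.4 follows the viscosity selection method of Attouch [15].

## 2. Notations and Preliminaries

Let $\mathscr H$ be a real Hilbert space. The operator $M:\mathscr H\to2^{\mathscr H}$ is maximally monotone and is identified with its graph. The operator $C$ is bounded and self-adjoint, and

$$\beta\|u\|^2\le\|u\|_C^2:=\langle Cu,u\rangle\le\alpha\|u\|^2,\qquad \beta>0,\quad\alpha=\|C\|.$$

We use three classical facts from [16, Chapters 21 and 23]: Minty's theorem; the convexity of $R=\overline{\operatorname{ran}M}$; and, when $M^{-1}0\ne\emptyset$, the strong convergence of the zero of $M+\varepsilon I$ to the minimum norm zero of $M$ as $\varepsilon\to0$.

For $\kappa\ge0$, define $v_\kappa$ by (1.3) and put $w_\kappa=-(I+\kappa C)^{-1}v_\kappa$. By the characterization of projections, $(v_\kappa,w_\kappa)$ is the only pair $(v,w)$ such that

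$$v\in R,\qquad v+w+\kappa Cw=0,\qquad \pi(\xi):=\langle v-\xi,w\rangle\ge0\quad\forall\xi\in R.\tag{2.1}$$

We drop the index $\kappa$ when it is fixed.

**Lemma 2.1.** *Let $(u,\xi),(a,\zeta)\in M$, $\varepsilon>0$ and $q=\varepsilon(u-a)-w$. Then*

$$\langle\xi-v,q\rangle\ge\pi(\xi)-\|\zeta-v\|\,(\|q\|+\|w\|).$$

*Proof.* We have $\langle\xi-v,q\rangle=\varepsilon\langle\xi-\zeta,u-a\rangle+\langle\zeta-v,q+w\rangle+\pi(\xi)$. The first term is nonnegative by monotonicity. □

The next estimate serves in both continuous and discrete time.

**Lemma 2.2.** *Let $0<\gamma<1/\alpha$. There exist $\mu,K>0$, depending only on $\kappa,\gamma,\alpha,\|w\|$, with the following property. In the setting of Lemma 2.1, let $0\le\kappa'\le\kappa+1$ and let $p$ satisfy $C(p+\kappa w)+\xi+\varepsilon u=0$. Set*

$$E=\tfrac12\|q\|_C^2+\mu\Big(\tfrac12\|p\|_C^2+\kappa\,\pi(\xi)\Big),\qquad h=p+\kappa w-\kappa'(q+w),\tag{2.2}$$

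*and $e=\varepsilon\|a\|+|\kappa'-\kappa|+\|\zeta-v\|$. Then*

$$\langle Ch,q\rangle-\mu\langle h-\kappa'\varepsilon a,p\rangle\le-2\gamma E+K\big(e^2+\|\zeta-v\|\big).\tag{2.3}$$

*Proof.* By (2.1), the equation for $p$ reads

$$\xi-v=-Cp-q-\varepsilon a.\tag{2.4}$$

Also $h=p-\kappa'q+(\kappa-\kappa')w$. Let $K_1=\max\{\kappa+1,\|w\|,\alpha\|w\|\}$. Using (2.4), Lemma 2.1 and $\kappa'\ge0$, we get

$$\langle Ch,q\rangle\le-\|q\|^2-\pi(\xi)+K_1e\|q\|+\|w\|\|\zeta-v\|.$$

Moreover,

$$-\langle h-\kappa'\varepsilon a,p\rangle\le-\|p\|^2+(\kappa+1)\|p\|\|q\|+K_1e\|p\|.$$

Put $c=1-\gamma\alpha>0$, and choose $\mu>0$ with $\mu(\kappa+1)^2\le c^2$ and $2\gamma\mu\kappa\le1$. Then

$$2\gamma E\le\gamma\alpha\big(\|q\|^2+\mu\|p\|^2\big)+\pi(\xi),\qquad \mu(\kappa+1)\|p\|\|q\|\le\tfrac c2\big(\|q\|^2+\mu\|p\|^2\big).$$

Hence the left side of (2.3), increased by $2\gamma E$, is at most

$$-\tfrac c2\big(\|q\|^2+\mu\|p\|^2\big)+K_1e\big(\|q\|+\mu\|p\|\big)+\|w\|\|\zeta-v\|.$$

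Young's inequality completes the proof. □

Finally, let $U_\varepsilon$ be the unique zero of the shifted operator $M+\kappa Cw+\varepsilon I$, and put

$$z_\varepsilon=U_\varepsilon-w/\varepsilon.\tag{2.5}$$

By (2.1), $v-\varepsilon z_\varepsilon\in MU_\varepsilon$.

**Lemma 2.3.** *If $(a,v)\in M$, then $\|z_\varepsilon\|\le\|a\|$ and $0\le\langle z_\varepsilon,w\rangle\le\varepsilon\|a\|^2/4$.*

*Proof.* Apply Lemma 2.1 with $u=U_\varepsilon$, $\xi=v-\varepsilon z_\varepsilon$ and $\zeta=v$. Here $q=\varepsilon(z_\varepsilon-a)$ and $\pi(\xi)=\varepsilon\langle z_\varepsilon,w\rangle$. We obtain $0\le\langle z_\varepsilon,w\rangle\le\varepsilon\langle z_\varepsilon,a-z_\varepsilon\rangle$, which gives both bounds. □

## 3. Asymptotics of the Continuous System

In this section only, $M:\mathscr H\to\mathscr H$ is single-valued and Lipschitz on bounded sets. Let $u\in\mathscr C^1([t_0,\infty);\mathscr H)$ solve $(S_0)$, where $t_0>0$.

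**Theorem 3.1.** *Let $\varepsilon$ be positive, nonincreasing and of class $\mathscr C^1$. Assume that $\varepsilon(t)\to0$ and $\kappa(t):=-\dot\varepsilon(t)/\varepsilon(t)^2\to\kappa<\infty$. Set*

$$\Delta(t)=\|Mu(t)-v_\kappa\|+\|\varepsilon(t)u(t)-w_\kappa\|+\|\dot u(t)-\kappa w_\kappa\|.$$

(1) *$\Delta(t)\to0$ as $t\to\infty$.*

(2) *If $v_\kappa\in\operatorname{ran}M$, then $\Delta(t)=\mathscr O(t^{-s})$ in each of the following cases:*

- *$\varepsilon(t)=d/t$, so that $\kappa=1/d$, and $0<s\le1$ with $s<d/\alpha$;*
- *$\varepsilon(t)=c\,t^{-\nu}$ with $0<\nu<1$, so that $\kappa=0$, and $s=\min(\nu,1-\nu)$.*

*Proof.* Fix $(a,\zeta)\in M$ and $\gamma\in(0,1/\alpha)$. Put $\xi=Mu$, $p=\dot u-\kappa w$ and $q=\varepsilon(u-a)-w$. Define $E$, $h$ and $e$ as in Lemma 2.2, with $\kappa'=\kappa(t)$. Differentiation gives

$$\dot q=\varepsilon h,\qquad \tfrac{d}{dt}(\varepsilon u)=\varepsilon\big(h-\kappa(t)\varepsilon a\big).$$

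The functions $\xi$ and $p$ are locally Lipschitz. Almost everywhere, $C\dot p=-\dot\xi-\frac d{dt}(\varepsilon u)$, and $\langle\dot\xi,\dot u\rangle\ge0$ by monotonicity. Since $\frac d{dt}\pi(\xi)=-\langle\dot\xi,w\rangle$ and $p+\kappa w=\dot u$,

$$\dot E=\varepsilon\big[\langle Ch,q\rangle-\mu\langle h-\kappa(t)\varepsilon a,p\rangle\big]-\mu\langle\dot\xi,\dot u\rangle.$$

Thus, for almost every large $t$, Lemma 2.2 yields

$$\dot E\le-2\gamma\varepsilon E+K\varepsilon\big(e^2+\|\zeta-v\|\big).\tag{3.1}$$

By (2.4) and $\pi(\xi)\ge0$, we also have

$$\Delta\le K_2\big(\sqrt E+\varepsilon\|a\|\big),\tag{3.2}$$

with $K_2$ independent of $(a,\zeta)$.

(1) Since $1/\varepsilon(t)=\mathscr O(t)$, we have $\int^\infty\varepsilon=\infty$. Gronwall's lemma gives

$$\limsup_{t\to\infty}E(t)\le\frac K{2\gamma}\big(\|\zeta-v\|^2+\|\zeta-v\|\big).$$

As $v\in R$, the number $\|\zeta-v\|$ can be made arbitrarily small. The function $\Delta$ does not depend on $(a,\zeta)$, so (3.2) gives $\Delta(t)\to0$.

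(2) Take $\zeta=v$. In both cases $e=\mathscr O(t^{-s})$, and we can choose $\gamma<1/\alpha$ with $\lim s/(t\varepsilon(t))<\gamma$. For large $L$ and $t$, the function $Lt^{-2s}$ is then a supersolution of (3.1). Hence $E=\mathscr O(t^{-2s})$, and (3.2) concludes. □

In particular, the rate is $\mathscr O(1/t)$ as soon as $d>\alpha$. In the solvable case, [1, Theorem 3.2] requires $d>2\alpha$ for this rate.

## 4. The Implicit Algorithms

### 4.1. Limit of the residuals

From now on, $M$ is an arbitrary maximally monotone operator. Since $C+\varepsilon_kI+M$ is maximally and strongly monotone, $(S_k)$ defines a unique sequence from any $u_0$.

**Theorem 4.1.** *Let $(\varepsilon_k)$ be positive and nonincreasing. Assume that $\varepsilon_k\to0$ and $\kappa_k:=1/\varepsilon_k-1/\varepsilon_{k-1}\to\kappa<\infty$. Set*

$$\Delta_k=\|\xi_k-v_\kappa\|+\|\varepsilon_ku_k-w_\kappa\|+\|u_k-u_{k-1}-\kappa w_\kappa\|.$$

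(1) *$\Delta_k\to0$.*

(2) *If $v_\kappa\in\operatorname{ran}M$, then $\Delta_k=\mathscr O(k^{-s})$ in each of the following cases, where $k_0>0$:*

- *$\varepsilon_k=d/(k+k_0)$, and $0<s\le1$ with $s<d/\alpha$;*
- *$\varepsilon_k=c\,(k+k_0)^{-\nu}$ with $0<\nu<1$, and $s=\min(\nu,1-\nu)$.*

*Proof.* Fix $(a,\zeta)\in M$ and $\gamma\in(0,1/\alpha)$. Put

$$p_k=u_k-u_{k-1}-\kappa w,\qquad q_k=\varepsilon_k(u_k-a)-w,$$

and define $E_k,h_k,e_k$ as in Lemma 2.2, with $\kappa'=\kappa_k$. The identity $\varepsilon_{k-1}-\varepsilon_k=\kappa_k\varepsilon_k\varepsilon_{k-1}$ gives

$$q_k-q_{k-1}=\varepsilon_{k-1}h_k,\qquad \varepsilon_ku_k-\varepsilon_{k-1}u_{k-1}=\varepsilon_{k-1}(h_k-\kappa_k\varepsilon_ka).$$

Subtracting two consecutive instances of $(S_k)$, we get

$$C(p_k-p_{k-1})=-(\xi_k-\xi_{k-1})-\varepsilon_{k-1}(h_k-\kappa_k\varepsilon_ka).$$

By convexity of $\|\cdot\|_C^2$,

$$\begin{aligned}E_k-E_{k-1}&\le\langle C(q_k-q_{k-1}),q_k\rangle+\mu\langle C(p_k-p_{k-1}),p_k\rangle-\mu\kappa\langle\xi_k-\xi_{k-1},w\rangle\\&=\varepsilon_{k-1}\big[\langle Ch_k,q_k\rangle-\mu\langle h_k-\kappa_k\varepsilon_ka,p_k\rangle\big]-\mu\langle\xi_k-\xi_{k-1},u_k-u_{k-1}\rangle.\end{aligned}$$

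Monotonicity and Lemma 2.2 give, for large $k$,

$$(1+2\gamma\varepsilon_{k-1})E_k\le E_{k-1}+K\varepsilon_{k-1}\big(e_k^2+\|\zeta-v\|\big).\tag{4.1}$$

As in (3.2), we have $\Delta_k\le K_2(\sqrt{E_k}+\varepsilon_k\|a\|)$.

(1) Since $1/\varepsilon_k=\mathscr O(k)$, the series $\sum\varepsilon_k$ diverges. Lemma A.1(i) bounds $\limsup E_k$ by $\frac K{2\gamma}(\|\zeta-v\|^2+\|\zeta-v\|)$. It remains to let $\zeta\to v$ in $\operatorname{ran}M$.

(2) Take $\zeta=v$, so that $e_k=\mathscr O(k^{-s})$. Choose $\gamma<1/\alpha$ with $\lim s/(k\varepsilon_{k-1})<\gamma$. Lemma A.1(ii) applies to (4.1) with $\ell_k=2\gamma\varepsilon_{k-1}$ and $b_k$ a constant multiple of $k^{-2s}$. It gives $E_k=\mathscr O(k^{-2s})$. □

### 4.2. The case $\varepsilon_k=d/(k+k_0)$ with $d>\alpha$

Here $\kappa_k=\kappa=1/d$. We now describe the remainder

$$y_k=u_k-w/\varepsilon_k$$

by means of the curve $z_\varepsilon$ in (2.5).

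**Theorem 4.2.** *Let $\varepsilon_k=d/(k+k_0)$ with $d>\alpha$, and assume that $v_{1/d}\in\operatorname{ran}M$. Then $(y_k)$ is bounded and the following statements hold.*

(1) *Let $z\in\mathscr H$, and let $n_j,n_j'$ be integers with $n_j\to\infty$ and $n_j'/n_j\to\infty$. If $\max_{n_j\le k\le n_j'}\|z_{\varepsilon_k}-z\|\to0$, then $y_{n_j'}\to z$ strongly.*

(2) *If $z_\varepsilon\to z$ strongly as $\varepsilon\to0$, then $y_k\to z$ strongly.*

*Proof.* Theorem 4.1 with $s=1$ shows that $(y_k)$ is bounded and that $p_k=y_k-y_{k-1}$ satisfies $\|Cp_k\|\le K_3\varepsilon_k$. The operator $M$ contains the two pairs

$$(u_k,\ v-Cp_k-\varepsilon_ky_k)\qquad\text{and}\qquad(U_{\varepsilon_k},\ v-\varepsilon_kz_{\varepsilon_k}).$$

Since $u_k-U_{\varepsilon_k}=y_k-z_{\varepsilon_k}$, monotonicity gives

$$\langle Cp_k,y_k-z_{\varepsilon_k}\rangle\le-\varepsilon_k\|y_k-z_{\varepsilon_k}\|^2.$$

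Put $V_k=\frac12\|y_k-z\|_C^2$ and $\delta_k=\|z_{\varepsilon_k}-z\|$. Using $\|y_k-z_{\varepsilon_k}\|^2\ge\frac12\|y_k-z\|^2-\delta_k^2$, we obtain

$$V_k-V_{k-1}\le\langle Cp_k,y_k-z\rangle\le-\frac{\varepsilon_k}\alpha V_k+\varepsilon_k\big(\delta_k^2+K_3\delta_k\big).$$

Let $m_j$ be the maximum of $\alpha(\delta_k^2+K_3\delta_k)$ over $n_j\le k\le n_j'$. On this range,

$$(1+\varepsilon_k/\alpha)(V_k-m_j)\le V_{k-1}-m_j.$$

Therefore

$$V_{n_j'}\le m_j+V_{n_j}\prod_{n_j<k\le n_j'}(1+\varepsilon_k/\alpha)^{-1}\longrightarrow0.$$

This proves (1). For (2), take $n_j'=j$ and $n_j=\lfloor\sqrt j\rfloor$. □

In case (2), summing $\xi_k-v=-Cp_k-\varepsilon_ky_k$ gives $\sum_{k\le n}(\xi_k-v)=-(d\ln n)\,z+o(\ln n)$. So the rate $\mathscr O(1/k)$ cannot be improved to $o(1/k)$ when $z\ne0$.

### 4.3. Application to composite convex minimization

Let $M$ and $C$ be given by (1.1). We write $C=I-\tau J$, where $J(x,\lambda)=(A^*\lambda,Ax)$, so that $\alpha\le1+\tau\|A\|$. The vector $v_0/\tau$ depends only on $f$, $g$ and $A$.

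**Theorem 4.3.** *Under $(\mathbf H_0)$, for every $\kappa\ge0$,*

$$w_\kappa=-\frac{v_0}{1+\kappa},\qquad v_\kappa=v_0-\frac{\kappa\tau}{1+\kappa}Jv_0.$$

*Consequently, if $(\varepsilon_k)$ is as in Theorem 4.1, the iterates of (1.2) satisfy $-(1+\kappa)\varepsilon_k(x_k,\lambda_k)\to v_0$ strongly.*

*Proof.* We first prove a general fact. If $P$ is maximally monotone and

$$N:=\sup_{(x,x')\in P}\big(\langle x',h\rangle+\langle x,h'\rangle\big)<\infty,$$

then $\langle h,h'\rangle\le0$. After translating the graph, we may assume that $(0,0)\in P$. For $s>0$, Minty's theorem provides $(x,x')\in P$ with $x+x'=s(h+h')$. As $\langle x,x'\rangle\ge0$,

$$0\ge-\|x-sh\|^2=\langle x-sh,x'-sh'\rangle\ge-sN+s^2\langle h,h'\rangle.$$

Letting $s\to\infty$ proves the fact.

Let $\iota_R^*$ be the support function of $R$, and let $h=(h_1,h_2)\in\operatorname{dom}\iota_R^*$. For $(x,x')\in\partial f$ and $(\lambda,\lambda')\in\partial g^*$, the sum

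$$\big[\langle x',h_1\rangle+\langle x,-A^*h_2\rangle\big]+\big[\langle\lambda',h_2\rangle+\langle\lambda,Ah_1\rangle\big]$$

is at most $\iota_R^*(h)/\tau$. The two brackets vary independently, so each is bounded above. The fact gives both $-\langle Ah_1,h_2\rangle\le0$ and $\langle Ah_1,h_2\rangle\le0$. Hence $\langle Ch,h\rangle=\|h\|^2$ on $\operatorname{dom}\iota_R^*$.

By (2.1), $v_\kappa\in\partial\iota_R^*(w_\kappa)$. Thus $w_\kappa$ is the minimizer of

$$h\mapsto\tfrac12\langle(I+\kappa C)h,h\rangle+\iota_R^*(h)=\tfrac{1+\kappa}2\|h\|^2+\iota_R^*(h).$$

Positive homogeneity of $\iota_R^*$ gives $w_\kappa=w_0/(1+\kappa)=-v_0/(1+\kappa)$. The formula for $v_\kappa$ follows from (2.1), and the last assertion from Theorem 4.1. □

Related orthogonality relations for unregularized methods appear in [10, 11, 12].

### 4.4. Infeasible linear constraints

Take $g=\iota_{\{b\}}$, the indicator function of $\{b\}$, so that the constraint is $Ax=b$. Let $r$ be the minimum norm element of $\overline{A(\operatorname{dom}f)-b}$. Then

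$$\psi(x):=\langle r,Ax-b-r\rangle\ge0\qquad\forall x\in\operatorname{dom}f.$$

The least-violation problem is $\min\{f(x):Ax=b+r\}$. We assume that it has a saddle point:

$$\text{there exists }(x^*,\lambda^*)\text{ with }Ax^*=b+r\text{ and }-A^*\lambda^*\in\partial f(x^*).\tag{$\mathbf H_1$}$$

Denote its solution set by $S$ and its value by $f_*$.

**Theorem 4.4.** *Assume $(\mathbf H_0)$ and $(\mathbf H_1)$. Let $(x_k,\lambda_k)$ be generated by (1.2), with $\varepsilon_k=d/(k+k_0)$ and $d>1+\tau\|A\|$.*

(1) *The sequence $(x_k)$ is bounded, its weak cluster points belong to $S$, and*

$$\|Ax_k-b-r\|=\mathscr O(1/k),\qquad|f(x_k)-f_*|=\mathscr O(1/k).$$

(2) *If $\mathscr X,\mathscr Y$ are finite-dimensional and $f$ is semialgebraic, then $(x_k)$ converges to a point of $S$.*

(3) *Let $f=f_0+\iota_D$, where $D$ is closed and convex, and $f_0:\mathscr X\to\mathbb R$ is convex and Lipschitz on bounded sets. Put $F=\{x\in D:\psi(x)=0\}$. Suppose that, uniformly on bounded subsets of $D$,*

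$$\operatorname{dist}(x,F)=o\big(\sqrt{\psi(x)}\big)\qquad\text{as }\psi(x)\to0.\tag{4.2}$$

*Then $(x_k)$ converges strongly to the minimum norm element of $S$.*

By Hoffman's bound [17], the flatness condition (4.2) holds for every polyhedron $D$.

*Proof.* Put $\kappa=1/d$ and $\theta=1/(1+\kappa)=d/(1+d)$. We claim that

$$w=(0,\ \theta\tau r),\qquad v=\big((1-\theta)\tau^2A^*r,\ -\tau r\big).$$

Indeed, this pair satisfies $v+w+\kappa Cw=0$ and $v\in M\big(x^*,\lambda^*+(1-\theta)\tau r\big)$. For $\xi\in M(x,\lambda)$, we have $\langle v-\xi,w\rangle=\theta\tau^2\psi(x)\ge0$. So (2.1) holds and $v\in\operatorname{ran}M$. Theorems 4.1(2) and 4.2 therefore apply.

(1) The sequences $x_k$ and $\lambda_k':=\lambda_k-\theta\tau r/\varepsilon_k$ are bounded, and $\xi_k-v=\mathscr O(1/k)$. The second component of this estimate is $Ax_k-b-r=\mathscr O(1/k)$. The first component provides $x_k'\in\partial f(x_k)$ with

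$$x_k'=-A^*(s_kr+\lambda_k')+\mathscr O(1/k),\qquad s_k=\theta\tau/\varepsilon_k-(1-\theta)\tau.$$

For large $k$ we have $s_k\ge0$, and hence

$$f(x_k)-f_*\le\langle x_k',x_k-x^*\rangle=-s_k\psi(x_k)-\langle\lambda_k',Ax_k-b-r\rangle+\mathscr O(1/k)\le\mathscr O(1/k).$$

On the other hand, $(\mathbf H_1)$ gives $f(x_k)-f_*\ge-\langle\lambda^*,Ax_k-b-r\rangle$. The assertion on cluster points follows from weak lower semicontinuity.

For the remaining parts we compute $z_\varepsilon$. Put $\eta=\varepsilon/\tau$ and $\theta_\eta=\theta-(1-\theta)\tau\eta$. Eliminating the dual variable from the inclusion defining $U_\varepsilon$ gives

$$z_\varepsilon=\big(X_\eta,\ (AX_\eta-b-r)/\eta\big),\tag{4.3}$$

where $X_\eta$ is the minimizer of

$$\Phi_\eta(x)=\frac{f(x)-f_*}\eta+\frac{\theta_\eta\,\psi(x)}{\eta^2}+\frac{\|Ax-b-r\|^2}{2\eta^2}+\frac{\|x\|^2}2.\tag{4.4}$$

By Lemma 2.3, $z_\varepsilon$ is bounded and $\psi(X_\eta)=\mathscr O(\eta^2)$.

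(2) The curve $\varepsilon\mapsto z_\varepsilon$ is semialgebraic by the Tarski–Seidenberg theorem. A bounded semialgebraic curve has a limit as $\varepsilon\to0$ [18, Chapter 2]. Theorem 4.2(2) and part (1) conclude.

(3) Let $X_\eta'$ be the projection of $X_\eta$ onto $F$. Condition (4.2) gives $\|X_\eta'-X_\eta\|=o(\eta)$. Now $f_0$ is Lipschitz on bounded sets, $\psi(X_\eta')=0\le\psi(X_\eta)$, and (4.3) is bounded. It follows that

$$\Phi_\eta(X_\eta')\le\Phi_\eta(X_\eta)+o(1).$$

Let $\hat X_\eta$ minimize $\Phi_\eta$ on $F$. Since $X_\eta$ is the global minimizer, the two quadratic terms of (4.4) yield

$$\tfrac12\|\hat X_\eta-X_\eta\|^2+\tfrac1{2\eta^2}\|A(\hat X_\eta-X_\eta)\|^2\le\Phi_\eta(\hat X_\eta)-\Phi_\eta(X_\eta)=o(1).$$

Thus $z_\varepsilon-\big(\hat X_\eta,(A\hat X_\eta-b-r)/\eta\big)\to0$. The subtracted pair is the zero of $\hat M+\eta I$, where

$$\hat M(x,\lambda)=\big(\partial(f_0+\iota_F)(x)+A^*\lambda,\ b+r-Ax\big).$$

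This maximally monotone operator has the zero $(x^*,\lambda^*)$. Every $x\in D$ with $Ax=b+r$ lies in $F$, so $\hat M^{-1}0$ is the product of $S$ with a set of multipliers. Hence $z_\varepsilon$ converges strongly to the minimum norm zero of $\hat M$, whose first component is the minimum norm element of $S$. Theorem 4.2(2) completes the proof. □

## 5. Examples

**Example 5.1** (The rate $k^{-1/2}$ toward $v_0$ is optimal). On $\mathbb R^2$, take

$$M(a,b)=(-1,\ b-1),\qquad C=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Then $R=\operatorname{ran}M=\{-1\}\times\mathbb R$, and (2.1) gives $v_\kappa=\big(-1,-\kappa/(1+\kappa)\big)$. The limit of the residual is thus different for every $\kappa$. The residual norm is least on the line $b=1$, whereas $\varepsilon_k=d/(k+k_0)$ leads to $b_k\to d/(1+d)$.

By Theorem 4.1, the choice $\varepsilon_k=(k+1)^{-1/2}$ gives $\|\xi_k-v_0\|=\mathscr O(k^{-1/2})$. We claim that *for every sequence $\varepsilon_k\ge0$ and every starting point,*

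$$\limsup_{k\to\infty}\sqrt k\,\|\xi_k-v_0\|>0.$$

*Proof.* The iteration reads

$$\begin{aligned}(a_k-a_{k-1})+(b_k-b_{k-1})+\varepsilon_ka_k&=1,\\(a_k-a_{k-1})+2(b_k-b_{k-1})+\varepsilon_kb_k&=1-b_k,\end{aligned}$$

and $\|\xi_k-v_0\|=|b_k-1|$. Suppose that $b_k-1=o(k^{-1/2})$. For large $k$ we have $b_k\ge\frac12$ and $(1+\varepsilon_k)a_k\ge a_{k-1}+\frac12$. The latter implies $a_k\ge\min\{0,a_{k-1}+\frac12\}$, so $a_k\ge0$ eventually.

Summing the second equation now gives $a_n=o(\sqrt n)$ and $\sum_{k\le n}\varepsilon_k=o(\sqrt n)$. Summing the first gives

$$n=a_n+\mathscr O(1)+\sum_{k\le n}\varepsilon_ka_k=o(n),$$

a contradiction. □

**Example 5.2** (A second-order cone program that selects another solution). For $i=1,2$, let

$$D_i=\{x\in\mathbb R^3:\ x_1,x_2\ge0,\ \ i\,x_3^2\le2x_1x_2\},$$

where subscripts of $x$ denote coordinates. Let $D$ be a closed convex set with $D_2\subset D\subset D_1$, and consider

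$$\min_{x\in D}\ x_3\qquad\text{subject to}\quad x_2=-1,\ \ x_3=0.\tag{5.1}$$

Here $Ax=(x_2,x_3)$, $\|A\|=1$, $r=(1,0)$ and $\psi(x)=x_2$. Moreover,

$$S=F=\mathbb R_+\times\{(0,0)\},\qquad f_*=0,$$

and $(\mathbf H_1)$ holds with $\lambda^*=(0,-1)$. The minimum norm solution is the origin. Since $\operatorname{dist}(x,F)^2\le x_2(x_2+2x_1)$ on $D$, condition (4.2) holds with $\mathscr O$ in place of $o$.

Let $0<\tau<1$, $d>1+\tau$ and $\theta=d/(1+d)$. For $\vartheta>0$, let $\rho(\vartheta)$ be the positive root of

$$2\rho\,(\rho+\vartheta)^2=\vartheta.$$

We claim that *for $D=D_i$ and every starting point, the primal iterates of (1.2) with $\varepsilon_k=d/(k+k_0)$ converge to $(\rho(i\theta),0,0)$.*

*Proof.* Substitute $x=(\rho,\eta^2\chi,\eta\omega)$, a change of variables that preserves $D_i$. On $D_i$, the function (4.4) becomes

$$\omega+\theta_\eta\chi+\tfrac12\omega^2+\tfrac12\rho^2+\tfrac12\eta^2\big(\chi^2+\omega^2+\eta^2\chi^2\big).$$

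For small $\eta$ these functions are uniformly coercive on $D_i$. They converge locally uniformly to $\omega+\theta\chi+\frac12\omega^2+\frac12\rho^2$. For fixed $\rho>0$, this limit is minimized at

$$\chi=\frac{i\,\omega^2}{2\rho},\qquad\omega=-\frac{\rho}{\rho+i\theta},$$

with value

$$\frac{\rho^2}2-\frac{\rho}{2(\rho+i\theta)}.$$

The formula for the value remains true at $\rho=0$. It defines a strictly convex function of $\rho$ whose derivative vanishes at $\rho(i\theta)$. The limit problem thus has a unique minimizer, to which the rescaled minimizers converge. By (4.3), $z_\varepsilon$ converges, and Theorem 4.2(2) proves the claim. □

For instance, with $D=D_1$ and $d=2$, the limit is $(1/3,0,0)$. The inequality $(\rho+\vartheta)^2\ge4\rho\vartheta$ gives $\rho(\vartheta)\le8^{-1/2}<\frac12$. Since $(\rho+\vartheta)^2/\vartheta$ increases with $\vartheta$ for $\vartheta>\rho$, the function $\rho(\cdot)$ is strictly decreasing on $[\frac12,\infty)$. As $\theta>\frac12$, different values of $d$ select different solutions, and none selects the origin.

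**Example 5.3** (The primal iterates need not converge). Keep problem (5.1) and the parameters above. Take

$$D=\{x\in D_1:\ x_2\ge2s|x_3|-s^2x_1\ \ \forall s\in\Sigma\},\qquad \Sigma=\bigcup_{j\ge1}\big[2^{-(2j+1)^2},\,2^{-(2j)^2}\big].$$

This is a closed convex cone, and $D_2\subset D\subset D_1$ by the arithmetic-geometric mean inequality. We claim that *the two distinct points $(\rho(\theta),0,0)$ and $(\rho(2\theta),0,0)$ are cluster points of the primal iterates, for every starting point.*

*Proof.* For $x_1>0$, put $t(x)=|x_3|/x_1$. The added constraints read

$$x_2/x_1\ge t(x)^2-(t(x)-s)^2\qquad\forall s\in\Sigma.$$

If $t(x)\in\Sigma$, then $x\in D$ if and only if $x\in D_2$. If $[t(x)/4,\,2t(x)]$ does not meet $\Sigma$, then $x\in D$ if and only if $x\in D_1$.

Let $X_\eta^i$ be the minimizer of (4.4) for the domain $D_i$. By Example 5.2, $t(X_\eta^i)/\eta$ has a positive finite limit. Hence there is $L>1$ such that, for small $\eta$, the following hold.

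- If $[\eta/L,L\eta]\subset\Sigma$, then $D$ and $D_2$ coincide near $X_\eta^2$. By convexity, $X_\eta=X_\eta^2$.
- If $[\eta/L,L\eta]\cap\Sigma=\emptyset$, then $X_\eta^1\in D\subset D_1$. Therefore $X_\eta=X_\eta^1$.

The ratios of the endpoints of the intervals of $\Sigma$, and of its gaps, tend to infinity. So each alternative holds for $\eta=\varepsilon_k/\tau$ on ranges $n_j\le k\le n_j'$ with $n_j\to\infty$ and $n_j'/n_j\to\infty$. Theorem 4.2(1) gives the two cluster points. □

## 6. Conclusion and Comments

For solvable problems, the preconditioner and the speed of the Tikhonov parameter leave the limit unchanged. Without solutions, they enter the limit of the residual through the metric $(I+\kappa C)^{-1}$. Approaching the least residual for the original norm instead can slow the residual from $1/k$ to $k^{-1/2}$. For the primal-dual algorithm, the direction of divergence is unaffected, so $v_0$ can still be read from the iterates.

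The selection of the primal solution is more fragile. The diverging multiplier penalizes $\psi$ with a weight of order $k$. Where the domain is curved, this produces a correction of order $1/k$, the same order as the Tikhonov term. Condition (4.2) removes this correction, and Examples 5.2 and 5.3 show that its $o$ cannot be replaced by $\mathscr O$.

We have not treated schedules with $\kappa=\infty$, nor the selection when $d\le\|C\|$. It would also be useful to have a formula for the limit in Theorem 4.4(2) for general semidefinite programs.

## Appendix A. A Lemma on Real Sequences

Part (i) below is a form of [1, Lemma A.3].

**Lemma A.1.** *Let $E_k,b_k\ge0$ and $\ell_k>0$ satisfy $(1+\ell_k)E_k\le E_{k-1}+\ell_kb_k$ for large $k$.*

(i) *If $\sum\ell_k=\infty$, then $\limsup E_k\le\limsup b_k$.*

(ii) *If $b_k>0$ and $b_{k-1}\le(1+c\,\ell_k)b_k$ for large $k$, with $c<1$, then $E_k=\mathscr O(b_k)$.*

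*Proof.* (i) If $b_k\le L$ for large $k$, then $(E_k-L)_+\le(E_{k-1}-L)_+/(1+\ell_k)$. The product $\prod(1+\ell_k)$ diverges, so $\limsup E_k\le L$.

(ii) Let $L\ge1/(1-c)$ and suppose that $E_{k-1}\le Lb_{k-1}$. Then

$$(1+\ell_k)E_k\le\big(L+(Lc+1)\ell_k\big)b_k\le L(1+\ell_k)b_k.$$

The result follows by induction, with $L$ large enough. □
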